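# The Memory Cost of Delayed Feedback in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A delayed conversion is informative only if the learner still knows something about the action that caused it. Existing algorithms for linear bandits with changing action sets therefore store every pending action, which takes $md$ numbers in dimension $d$ with a window of $m$ rounds. We determine what can be achieved with $S$ bits, used in any way. For every delay distribution, every $S\ge\tilde\Omega(d^2)$ and all polynomially large horizons, we find the minimax regret up to logarithmic factors. With adaptive action sets it is $d\sqrt{T/\rho}$, where $\rho$ is the largest fraction of conversions that a buffer of $S/d$ actions can catch. Hence no form of compression improves on a subsampled window, and the $md$ space cost is unavoidable. With oblivious action sets one further strategy helps, which is to store only sums of actions, and the better of the two strategies is optimal.

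## 1. Introduction

Recommendation and advertising systems learn from conversions that arrive long after the display (Chapelle, 2014). A conversion identifies the request that caused it. To update a linear model, the system must also recover the features of the action shown on that request. A service that handles a hundred requests per second and waits one hour has 360,000 actions pending at any time.

Vernade et al. (2020) formalized linear bandits with delayed conversions. Their algorithm, OTFLinUCB, keeps each action for $m$ rounds. Its regret is $\tilde O((d\sqrt T+md)/\tau_m)$, where $\tau_u$ is the probability that a delay is at most $u$, and it uses $O(md+d^2)$ space. The length of the window is thus a lower-order term in the regret, but it is the leading term in the space.

There are many ways one might try to avoid this cost. Pending actions could be quantized, sketched, hashed into buckets, encoded jointly, or kept at a precision that decreases with age. We ask how small the regret can be over all such schemes.

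**Contributions.** A memory of $S$ bits holds about $S/d$ actions. A learner that keeps actions for $u$ rounds can therefore afford to keep a fraction $\min\{1,S/(ud)\}$ of them. With the best choice of $u$, the fraction of conversions it catches is

$$\rho=\max_{1\le u\le m}\ \tau_u\min\Big\{1,\frac{S}{ud}\Big\}.\tag{1}$$

We show that this quantity governs all learners. Let $S\ge Cd^2\log^3T$ and $T\ge m^2d^3/\rho$. For every delay distribution, the minimax expected regret with adaptive action sets is

$$\tilde\Theta\big(d\sqrt{T/\rho}\big).\tag{2}$$

The upper bound is attained by a deterministic algorithm that does not know the delay distribution (Sections 3–5). The lower bound holds for randomized learners that know it and have unlimited computation. When all delays equal $m$, the rate is $d\sqrt{T\max\{1,md/S\}}$, so the guarantee of OTFLinUCB requires $\tilde\Omega(md)$ bits.

With oblivious sets of at most $K$ actions, and $k=\min\{d,\log_2K\}$, the minimax expected regret is

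$$\tilde\Theta\Big(\min\big\{\sqrt{dkT/\rho},\ d\sqrt{T/\tau_m}\big\}\Big).\tag{3}$$

Memory therefore matters even with two actions per round. However, the second term is attained with $\tilde O(d^2)$ bits for any window, by a variant of Thompson sampling (Section 6).

## 2. Learning Setting under Delayed Feedback and Bounded Memory

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\log T$. We assume $d\ge2$ and $T\ge\max\{3,d,m\}$. The vector $[x]$ is obtained by rounding each coordinate of $x$ toward zero to a multiple of $1/(dT)$. Thus $\|[x]\|\le\|x\|$ and $\|[x]-x\|\le1/T$.

**Learning setting.** The parameter $\theta\in\mathbb R^d$ is unknown, with $\|\theta\|\le1$. Delays have law $\mathcal D$ on the positive integers, and the system discards conversions whose delay exceeds $m$. For $D\sim\mathcal D$, put $p_u=\mathbb P(D=u)$ and $\tau_u=\mathbb P(D\le u)$, and assume $\tau_m>0$. The learner has a memory $M_t\in\{0,1\}^S$, with $M_0$ fixed. Round $t$ proceeds as follows.

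1. The environment reveals a finite set $\mathcal A_t$ whose elements satisfy $\|a\|\le1$ and $\langle\theta,a\rangle\in[0,1]$.
2. The learner chooses $A_t\in\mathcal A_t$ using $t$, $M_{t-1}$, $\mathcal A_t$ and fresh random coins.
3. A reward $X_t\sim\mathrm{Bernoulli}(\langle\theta,A_t\rangle)$ and a delay $D_t\sim\mathcal D$ are drawn independently.
4. The learner observes $X_s\mathbf 1\{D_s\le\min(m,t-s)\}$ for all $s\le t$.
5. The learner writes $M_t$, an arbitrary function of $M_{t-1}$ and of what it saw or drew in this round.

The regret is $R_T=\sum_{t\le T}\langle\theta,A_t^*-A_t\rangle$, where $A_t^*$ maximizes $\langle\theta,\cdot\rangle$ over $\mathcal A_t$.

An environment is *oblivious* if its action sets are fixed in advance. It is *adaptive* if $\mathcal A_t$ may depend on everything before round $t$, including $M_{t-1}$. The memory of a deterministic learner, such as OTFLinUCB, is a function of past action sets and conversions. For such learners this is the usual adaptive adversary.

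**Remark 1.** The clock, the table of past conversions and computation within a round are all free. This strengthens the lower bounds. Our algorithms only need to be told of each conversion once, when it arrives.

We will use two consequences of (1), valid for $S\ge d$:

$$\tau_u\le\rho\,(1+ud/S)\quad(u\le m),\qquad \tau_m/m\le\rho\le\tau_m.\tag{4}$$

## 3. Concentration for Thinned Least Squares Estimators

Fix a window $u\le m$ and an integer $L\le u$. We construct an estimator of $\tau_u\theta$ that stores only $O(\log T)$ out of every $L$ actions.

Divide time into *epochs* of $u$ rounds, and each epoch into $\lceil u/L\rceil$ *groups* of at most $L$ consecutive rounds. Let

$$x_t=[A_t],\qquad Y_t=X_t\mathbf 1\{D_t\le u\},\qquad \epsilon=\sqrt{dL/T},\qquad\kappa=6d\log T.$$

Each round receives a weight $\omega_t\in[0,1]$, defined below. During epoch $e$ the estimator uses

$$V=\frac IT+\sum_s\omega_sx_sx_s^\top,\qquad B=\sum_s\omega_sY_sx_s,\qquad W=\sum_s\omega_s^2Y_sx_sx_s^\top.$$

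The sums run over epochs $1,\dots,e-2$, for which every $Y_s$ is already known.

The *width* of round $t$ is $w_t=\|x_t\|_{V^{-1}}$. If $w_t>\epsilon$, its *scale* is $i_t=\lceil\log_2(w_t/\epsilon)\rceil$, which is at most $1+\log_2T$. The round is *recorded* if $w_t>\epsilon$ and it is the first round of that scale in its group. Recorded rounds have weight $\omega_t=2^{-i_t}$, so that

$$\epsilon/2<\omega_tw_t\le\epsilon.\tag{5}$$

All other rounds have weight zero. Finally, set

$$\hat\theta=V^{-1}B,\qquad\hat\tau=\lambda_{\max}(V^{-1/2}WV^{-1/2}),\qquad\beta=2\sqrt{\hat\tau\kappa}+6\epsilon\kappa.$$

**Theorem 1.** For any way of choosing the actions and any adaptive environment, with probability at least $1-T^{-2}$, in all rounds

$$\|\hat\theta-\tau_u\theta\|_V\le\beta\le3\sqrt{\tau_u\kappa}+10\epsilon\kappa.$$

*Proof.* Given everything up to the choice of $A_s$, including earlier rewards and delays, $Y_s$ is Bernoulli with mean $\mu_s=\tau_u\langle\theta,A_s\rangle\le\tau_u$. For $y\in\mathbb R^d$, let $v_s$ be $\omega_s\langle y,x_s\rangle$ clipped to $[-\frac12,\frac12]$. On this interval $e^{v-v^2}\le1+v$ and $e^{v^2}\le1+2v^2$. Hence the exponentials of

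$$\sum_{s\le t}\big(v_s(Y_s-\mu_s)-v_s^2Y_s\big)\qquad\text{and}\qquad\sum_{s\le t}v_s^2(Y_s-2\mu_s)$$

are supermartingales. Both sums are $2T$-Lipschitz in $y$. Apply Ville's inequality on a $1/T$-net of the ball of radius $T$ with at most $(3T^2)^d$ points. With probability at least $1-T^{-2}$, both sums are then at most $\kappa$ for all $t$ and all $\|y\|\le T$.

Assume this event, fix a round, and let $\|y\|_V\le1/(2\epsilon)$. Then $\|y\|\le T$. Since $V$ increases with time, (5) shows that no round included in $V$ is clipped. With $N=\sum_s\omega_s(Y_s-\mu_s)x_s$, we obtain

$$\langle y,N\rangle\le\hat\tau\|y\|_V^2+\kappa,\qquad y^\top Wy\le2\tau_u\|y\|_V^2+\kappa.$$

The second inequality gives $\hat\tau\le2\tau_u+4\epsilon^2\kappa$, which implies the bound on $\beta$. The first gives

$$\|N\|_{V^{-1}}\le\min_{0<r\le1/(2\epsilon)}(r\hat\tau+\kappa/r)\le2\sqrt{\hat\tau\kappa}+4\epsilon\kappa.$$

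To finish, write

$$V(\hat\theta-\tau_u\theta)=N-\frac{\tau_u\theta}T+\tau_u\sum_s\omega_s\langle\theta,A_s-x_s\rangle x_s.$$

Each of the last two terms has $V^{-1}$-norm at most $T^{-1/2}\le\epsilon$, using Cauchy–Schwarz for the sum. ∎

## 4. Algorithm

The best window depends on $\mathcal D$, so we run one estimator for each $u$ in the set $\mathcal U$ consisting of $m$ and the powers of two below $m$. Let $C_0$ be a large universal constant, assume $S\ge C_0d^2\log^3T$, and use the group lengths

$$L_u=\big\lceil C_0\,ud\log^3T/S\big\rceil\le u.$$

Write $\hat\theta^u,\beta^u,V^u$ for the current values of estimator $u$, and $\|a\|_u=\|a\|_{(V^u)^{-1}}$.

> **Algorithm 1 (thinned windows).** In round $t$:
>
> 1. Let $\mathcal C_t$ be the set of $a\in\mathcal A_t$ such that, for all $u\in\mathcal U$ and $a'\in\mathcal A_t$,
> $$\langle\hat\theta^u,a'-a\rangle\le\beta^u(\|a\|_u+\|a'\|_u).$$
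> 2. Play an element of $\mathcal C_t$ maximizing $s_t(a)=\max_{u\in\mathcal U}\|a\|_u/\sqrt{L_u}$. If $\mathcal C_t$ is empty, play any action.
> 3. Update every estimator as in Section 3.

**Space complexity.** Estimator $u$ holds the recorded rounds of two epochs. There are $O((u/L_u)\log T)$ of these, and each takes $O(d\log T)$ bits. The entries of $V,B,W$ are stored exactly with $O(\log T)$ bits each. Summing over $\mathcal U$ gives $O(S/C_0+d^2\log^2T)$ bits, which is at most $S$ when $C_0$ is large.

## 5. Regret Analysis

**Theorem 2.** Let $S\ge C_0d^2\log^3T$. For every $\mathcal D$, every $\theta$ and every adaptive environment, Algorithm 1 uses at most $S$ bits and, with probability at least $1-1/T$,

$$R_T\le C\,d\sqrt{T/\rho}\,\log^{9/2}T+C\,md\log T.$$

We use the following form of the elliptical potential lemma.

**Lemma 1.** Let $\bar V_{-1}=\bar V_0\preceq\bar V_1\preceq\dots\preceq\bar V_N$ be positive definite, and let $\Gamma=\log(\det\bar V_N/\det\bar V_0)$. Call $e$ *bad* if $\det\bar V_e>2\det\bar V_{e-2}$, and *good* otherwise. At most $3\Gamma$ indices are bad, and

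$$\sum_{e\text{ good}}\operatorname{tr}\big(\bar V_{e-2}^{-1}(\bar V_e-\bar V_{e-1})\big)\le4\Gamma.$$

*Proof.* The numbers $\log(\det\bar V_e/\det\bar V_{e-2})$ are nonnegative and sum to at most $2\Gamma$. This bounds the number of bad indices. For good $e$, the eigenvalues of $\bar V_{e-2}^{-1}(\bar V_e-\bar V_{e-2})$ lie in $[0,1]$, where $x\le2\log(1+x)$. ∎

*Proof of Theorem 2.* Fix $u\in\mathcal U$ and apply Lemma 1 to the matrices $\bar V_e$ that include all epochs up to $e$. Here $\Gamma=O(d\log T)$.

Every round has $w_t\le\epsilon$, or $w_t\le2w_s$ for some recorded round $s$ of its group. By (5), recorded rounds satisfy $w_s\le2\omega_sw_s^2/\epsilon$. Also $\|A_t\|_u\le w_t+\epsilon$. Summing over the rounds of good epochs,

$$\sum_t\|A_t\|_u\le2T\epsilon+\frac{4L_u}\epsilon\sum_s\omega_sw_s^2\le2T\epsilon+\frac{16L_u\Gamma}\epsilon\le C\sqrt{dL_uT}\log T.$$

At most $Cmd\log T$ rounds lie in a bad epoch of some estimator, and each costs at most one. Over the remaining rounds, $\sum_ts_t(A_t)\le C\sqrt{dT}\log^2T$.

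Assume the conclusion of Theorem 1 for all $u\in\mathcal U$. Then $A_t^*\in\mathcal C_t$, so $s_t(A_t^*)\le s_t(A_t)$. Since also $A_t\in\mathcal C_t$, for every $u$ we have

$$\tau_u\langle\theta,A_t^*-A_t\rangle\le2\beta^u(\|A_t\|_u+\|A_t^*\|_u)\le4\beta^u\sqrt{L_u}\,s_t(A_t).$$

Let $u^*$ attain the maximum in (1), and take $u\in\mathcal U$ with $u^*\le u\le2u^*$. Then

$$L_u/\tau_u\le C\log^3T/\rho.\tag{6}$$

With $x=d\sqrt{TL_u/\tau_u}$, the bound on $\beta^u$ gives

$$R_T\le C(x+x^2/T)\log^3T+Cmd\log T.$$

If $x\le T$ then $x^2/T\le x$, and otherwise $R_T\le T<x$. The theorem follows from (6). ∎

**Remark 2.** When $S\ge md$ we have $\rho=\tau_m$. The bound then has the $\tau_m^{-1/2}$ dependence conjectured by Vernade et al. (2020), without knowledge of $\tau_m$.

**Lower bound.** The next theorem is our main result. It makes no assumption on how the memory is organized.

**Theorem 3.** Let $\mathcal D$ be any delay distribution, $S\ge d$ and $T\ge m^2d^3/\rho$. Consider any learner with $S$ bits, which may be randomized and may depend on $\mathcal D$.

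(a) There are a parameter $\theta$ and an adaptive environment for which

$$\mathbb ER_T\ge c\,d\sqrt{\frac T{\rho\log T}}.$$

If $S\le T$, the action sets have size polynomial in $T$.

(b) For each $K\ge2$, there are a parameter $\theta$ and an oblivious environment with at most $K$ actions per round for which, with $k=\min\{d,\log_2K\}$,

$$\mathbb ER_T\ge c\min\big\{\sqrt{dkT/\rho},\ d\sqrt{T/\tau_m}\big\}.$$

Theorems 2 and 3(a) give (2). The proof of Theorem 3 is in Appendix A and rests on three ideas.

First, the information in a conversion is limited by how well the memory predicts the action just before the conversion arrives. This accuracy decreases with age, and its sum over pending actions is controlled by $S$. Optimizing under these two constraints produces $\rho$.

Second, a learner could avoid storage by choosing actions whose mean is known in advance. An adaptive environment prevents this by translating the action set so that the chosen action has mean nearly zero. Translation does not affect the regret.

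Third, a large regret requires an action that is well aligned with $\theta$, but displaying that action could reveal $\theta$. We hide it among polynomially many samples from the posterior.

## 6. Thompson Sampling for Oblivious Action Sets

Suppose the learner maximizes the same linear function throughout a group of rounds. Its average action then maximizes that function over the average of the action sets. The group behaves like a single round and can be stored as one vector.

The algorithm takes a window $u$, a group length $L\le u$ and a record size $r\in\{1,L\}$. We use two tunings, both of which use knowledge of $\mathcal D$.

- **Pooling:** $u=L=r=m$.
- **Sampling:** $u$ attains the maximum in (1), $L=L_u$ and $r=1$.

Groups now have exactly $L$ rounds, and an epoch consists of $\lceil u/L\rceil$ groups. By appending rounds with action set $\{0\}$, we may assume that $T$ is a whole number of epochs.

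Each group $j$ is assigned to one of $H=\lceil\log_2T\rceil$ *levels*. If $r=L$, all its rounds are recorded. Otherwise one uniformly chosen round is recorded. The learner stores only the level, the average $x_j$ of $[A_t]$ over the recorded rounds, and the sum $N_j$ of their $Y_t=X_t\mathbf 1\{D_t\le u\}$.

Let $\lambda=\log T$ and $\sigma=70\sqrt\lambda$. During epoch $e$, with sums over the level-$\ell$ groups of epochs up to $e-2$, define

$$V^\ell=\lambda I+\tau_ur\sum_jx_jx_j^\top,\qquad\hat\theta^\ell=(V^\ell)^{-1}\sum_jN_jx_j,\qquad\bar\theta^\ell=\tfrac18\bar\theta^{\ell-1}+\tfrac78\hat\theta^\ell,$$

with $\bar\theta^0=0$.

> **Algorithm 2 (grouped Thompson sampling).** At the start of each group:
>
> 1. Draw a level $\ell\in\{1,\dots,H\}$ with probability $q_\ell=2^{\ell-1}/(2^H-1)$.
> 2. Draw $g\sim\mathcal N(0,I)$, and let $g'$ be $[g]$ with its coordinates clipped to $[-T,T]$.
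> 3. Throughout the group, play $\arg\max_{a\in\mathcal A_t}\langle\bar\theta^{\ell-1}+\xi^\ell,a\rangle$, where $\xi^\ell=\sigma(V^\ell)^{-1/2}g'$. Ties are broken by a fixed rule.

The algorithm stores $g'$, the records of two epochs and the sums for each level. This takes $O(d^2\log^2T+(u/L)d\log T)$ bits.

**Theorem 4.** Let $S\ge C_0d^2\log^3T$, and let the environment be oblivious with at most $K\ge2$ actions per round. Both tunings use at most $S$ bits. Pooling and sampling give, respectively,

$$\mathbb ER_T=\tilde O\big(d\sqrt{T/\tau_m}+md^{3/2}\big),\qquad \mathbb ER_T=\tilde O\Big(\big(\sqrt{dT/\rho}+md\big)\sqrt{\log K}\Big).$$

When $T\ge m^2d^3/\rho$, the additive terms are dominated. When $k=d$, the minimum in (3) is its second term, because $\rho\le\tau_m$. Thus Theorems 3(b) and 4 give (3).

*Proof.* Fix a group. Let $\mathcal B$ be the Minkowski average of its action sets, let $a^*$ be the average of its optimal actions, and define

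$$\psi(y)=\max_{a\in\mathcal B}\langle\theta+y,a-a^*\rangle.$$

This function is deterministic, convex, nonnegative and 2-Lipschitz, with $\psi(0)=0$. Put $Z^\ell=\bar\theta^\ell-\theta$, and let $\bar A^\ell$ be the average action that would be played if level $\ell$ were drawn.

*Step 1: two consequences of maximization.* Since $\langle\theta+Z^{\ell-1}+\xi^\ell,\bar A^\ell-a^*\rangle\ge0$, we have

$$\psi(2Z^{\ell-1})\ge\langle\theta+2Z^{\ell-1},\bar A^\ell-a^*\rangle\ge\langle\theta+2\xi^\ell,a^*-\bar A^\ell\rangle.$$

Also $\psi(Z^{\ell-1}+\xi^\ell)\le\psi(Z^{\ell-1})+\langle\xi^\ell,\bar A^\ell-a^*\rangle$. Since $\xi^\ell$ is centered and $\psi(y)\le\psi(2y)/2$,

$$\mathbb E\langle\theta,a^*-\bar A^\ell\rangle\le\mathbb E\psi(2Z^{\ell-1})+2\,\mathbb E\langle\xi^\ell,\bar A^\ell\rangle,\tag{7}$$

$$\mathbb E\psi(Z^{\ell-1}+\xi^\ell)\le\tfrac12\mathbb E\psi(2Z^{\ell-1})+\mathbb E\langle\xi^\ell,\bar A^\ell\rangle.\tag{8}$$

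*Step 2: the perturbation dominates the estimation error.* We claim that

$$\mathbb E\psi(2Z^\ell)\le\tfrac12\mathbb E\psi(Z^{\ell-1}+\xi^\ell)+C/T.\tag{9}$$

Generate each reward by comparing its mean with an independent uniform variable. Condition on the learner's coins in earlier groups, and on the uniform variables and delays of earlier groups at levels below $\ell$. By induction on time, this fixes all earlier actions at levels up to $\ell$. It therefore fixes $Z^{\ell-1}$ and $V=V^\ell$, while the level-$\ell$ variables $Y_t$ remain independent, with means $\tau_u\langle\theta,A_t\rangle$.

Write $\hat\theta^\ell-\theta=\zeta+\nu$, where $\zeta=V^{-1}\sum_t(Y_t-\mathbb EY_t)x_{j(t)}$. The sum is over the recorded rounds included in $V$, and $j(t)$ is the group of round $t$. The fixed vector $\nu$ comes from regularization and rounding. As in Theorem 1, $\|\nu\|_V\le\sqrt\lambda+1$.

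Let $f(y)=\psi(Z^{\ell-1}+y)$ and $F=\mathbb Ef(\sigma V^{-1/2}g)$. By convexity and $\psi(0)=0$,

$$\psi(2Z^\ell)\le\tfrac18f(14\zeta)+\tfrac18f(14\nu).$$

For the second term, note that $\|14\nu\|_V\le0.4\sigma$. By Jensen's inequality, $F$ does not increase if we keep only the component of $g$ along $V^{1/2}\nu$. On the resulting line, the convex function $f$ is at least $f(14\nu)$ on one of the two half-lines ending at $14\nu$. Each has probability at least $1/3$. Since $f\ge0$, we get $f(14\nu)\le3F$.

For the first term, let $Y_t'$ be independent copies of $Y_t$. By Jensen's inequality, $\mathbb Ef(14\zeta)$ does not decrease when $Y_t-\mathbb EY_t$ is replaced by $Y_t-Y_t'$. These differences are symmetric. By Jensen again, the expectation does not decrease when each is multiplied by an independent $\mathcal N(0,\pi/2)$ variable, whose absolute value has mean one. Given $Y,Y'$, the argument of $f$ is then Gaussian with covariance $98\pi V^{-1}\Sigma V^{-1}$, where

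$$\Sigma=\sum_t(Y_t-Y_t')^2x_{j(t)}x_{j(t)}^\top,\qquad\mathbb E\Sigma\preceq2V.$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their expected sum has norm at most $\mu$, then their sum has norm at least $x\ge e\mu$ with probability at most $d(e\mu/x)^{x/R}$.

Apply it to $V^{-1/2}\Sigma V^{-1/2}$ with $R=1/\lambda$, $\mu=2$ and $x=15$. Except with probability $dT^{-15}$, the covariance above is at most $\sigma^2V^{-1}$, and the conditional expectation of $f$ is then at most $F$. In all cases that expectation is at most $f(0)+C\sqrt T\le F+C\sqrt T$. Hence $\mathbb Ef(14\zeta)\le F+C/T$. Replacing $g$ by $g'$ changes $F$ by at most $C/T$, which proves (9).

*Step 3: summing over levels.* Let $\Phi_\ell$ and $J_\ell$ be $L$ times the sums over all groups of $\mathbb E\psi(2Z^\ell)$ and $\mathbb E\langle\xi^\ell,\bar A^\ell\rangle$, respectively. Put $q_0=q_1/2$. Since $\psi(-2\theta)\le1$, we have $q_0\Phi_0\le1$. By (8) and (9),

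$$q_\ell\Phi_\ell\le\tfrac12q_{\ell-1}\Phi_{\ell-1}+\tfrac12q_\ell J_\ell+Cq_\ell.$$

Summing gives $\sum_{\ell\ge0}q_\ell\Phi_\ell\le\sum_{\ell\ge1}q_\ell J_\ell+C$. Levels are drawn independently of the past, so (7) yields

$$\mathbb ER_T\le\sum_{\ell\ge1}q_\ell(\Phi_{\ell-1}+2J_\ell)\le4\sum_{\ell\ge1}q_\ell J_\ell+C=4L\,\mathbb E\sum_j\langle\xi_j,x_j^\circ\rangle+C.$$

Here $\xi_j$ is the perturbation actually used in group $j$, and $x_j^\circ$ is the unrounded average of its recorded actions.

*Step 4: the potential.* Let $V_j$ be the matrix used in group $j$. Then $\langle\xi_j,x_j^\circ\rangle\le\sigma G\|x_j^\circ\|_{V_j^{-1}}$ with $G=\max_j\|g_j\|$, and $\mathbb EG^2\le C(d+\log T)$. When $r=1$, the vector $x_j^\circ$ is one of at most $K$ actions. We may then take $G$ to be a maximum of at most $KT$ absolute values of 1-subgaussian variables, so that $\mathbb EG^2\le C\log(KT)$.

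Let $n_\ell$ be the number of groups at level $\ell$. Lemma 1 and Cauchy–Schwarz give

$$L\sum_{j\text{ at level }\ell}\|x_j^\circ\|_{V_j^{-1}}\le CL\sqrt{\frac{n_\ell\,d\log T}{\tau_ur}}+Cud\log T.$$

Since $\mathbb En_\ell=q_\ell T/L$ and $\sum_\ell\sqrt{q_\ell}\le C$,

$$\mathbb ER_T\le\sqrt{\mathbb EG^2}\cdot\tilde O\Big(\sqrt{\frac{dTL}{r\tau_u}}+ud\Big)+C.$$

Substitute the two tunings, using (6) for sampling. ∎

## 7. Related Work

Delayed conversions were introduced to bandits by Vernade et al. (2017), and we use the linear model of Vernade et al. (2020). Regret under delay in linear and generalized linear bandits was also studied by Zhou et al. (2019), Howson et al. (2023) and, for fixed action sets, Schlisselberg et al. (2026). These works do not restrict memory.

The closest work is by Ryabchenko et al. (2025), who limit the number of rounds that can be tracked at once. For adversarial $K$-armed bandits with constant delay $m$ and $N$ tracking slots, they obtain the minimax rate $\sqrt{TK(1+m/N)+Tm\log K}$. In their model, feedback from untracked rounds is lost by definition. Here all feedback within the window is delivered, and the difficulty is to rule out every encoding of the pending actions. The distinction matters, since pooling learns from rounds that it does not track individually. Recording one random round per group is their batching scheme.

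Hanna et al. (2022) study linear bandits in which contexts must be communicated. They show that $O(d)$ bits per context suffice, and that none are needed for i.i.d. contexts with a known law, by replacing features with their means. Pooling is related to that idea and to the blocks of Pike-Burke et al. (2018). Without delay, memory lower bounds are known for regression (Sharan et al., 2019), experts (Peng and Rubinstein, 2023) and batched bandits (Huang et al., 2026). Adversaries that see the state of an algorithm are called white-box in the streaming literature (Ajtai et al., 2022).

Our upper bounds borrow determinant doubling from Abbasi-Yadkori et al. (2011), and weighting by inverse width from He et al. (2022) and Zhou and Gu (2022). Separating data into levels to obtain independence is due to Auer (2002) and Chu et al. (2011). Random assignment to levels appears in Lykouris et al. (2018). Gopalan (2026) attains $d\sqrt T$ regret by sampling when feedback is immediate.

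In the lower bound, controlling a subgaussian score by a number of bits follows Barnes et al. (2020). Lemma 3 is in the spirit of the measure decompositions of Eldan (2020) and Austin (2020). Averaging along an orbit to get a fixed point in expectation is used by Zhang et al. (2024). Hiding one item in a long list is the standard index argument from communication complexity.

## 8. Discussion

We determined the trade-off between memory and regret under delayed conversions, for adaptive and for oblivious action sets. Beyond the logarithmic factors, three questions remain.

**Short horizons.** The upper bounds hold for all $T$, but the lower bounds require $T\ge m^2d^3/\rho$. At shorter horizons, the cost of waiting may interact with the cost of forgetting.

**Very small memory.** Theorem 3 holds for all $S\ge d$, while our algorithms need about $d^2$ bits for their design matrices. We do not claim that the bounds are tight below this size.

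**Hidden randomness.** An environment might adapt to the actions of a randomized learner without seeing its memory. The minimax regret then lies between (3) and (2), and we have not determined it.

## Appendix A. Proof of Theorem 3

### A.1 Blocks

Let $n=d-1$ and let $z$ be uniform on $\{\pm1\}^n$. It suffices to bound the regret averaged over $z$. Each part of the theorem will specify numbers $\alpha\ge0$ and $\gamma\ge1$. For a small universal constant $c_1$, set

$$b=\gamma(\alpha\tau_m+d\rho),\qquad\Delta^2=\frac{c_1n}{Tb}.$$

Since $b\ge d\rho$, we have $\Delta^2\le c_1/(m^2d^3)$. Together with (4), this gives

$$mn\Delta\le1/200,\qquad m\tau_m^2n^4\Delta^2\le b.\tag{10}$$

For $x\in\mathbb R^n$ with $\|x\|\le4\sqrt n$, define

$$\theta_z=\Big(\frac1{\sqrt2},\frac z{\sqrt{2n}}\Big),\qquad a(x)=\Big(\frac1{\sqrt2},\sqrt{2n}\,\Delta x\Big).$$

Both vectors have norm at most one, and $\langle\theta_z,a(x)\rangle=\frac12+\Delta\langle x,z\rangle\in[0,1]$.

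Divide time into $\lfloor T/(2m)\rfloor$ blocks of $2m$ rounds, and number the rounds of a block from one. The first $m$ rounds of each block are *active*, so there are at least $T/4$ active rounds. All other rounds offer only the zero action, which never converts. Thus every observed conversion arrives within its own block.

In active round $s$, the environment draws a list $(v_{s,i})_i$ and a shift $\sigma_s$, all vectors of norm at most $2\sqrt n$. It offers the actions $a(v_{s,i}-\sigma_s)$. Let $v_s$ be the entry chosen by the learner, and put $U_s=v_s-\sigma_s$. The regret of the round is

$$\Delta\big(\max_i\langle v_{s,i},z\rangle-\langle v_s,z\rangle\big).$$

Let $\tilde D_s=D_s$ if $X_s=1$ and $D_s\le m$, and let $\tilde D_s=\infty$ otherwise. The *output* of the block is $O=(M_{2m},\tilde D)$, where $\tilde D=(\tilde D_s)_{s\le m}$. We analyze each block conditionally on earlier outputs, which fix its initial memory and all earlier conversions.

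Call a block *blind* if the following hold.

- Each list is drawn from a fixed law, independently of $z$ and of everything else.
- Each shift is drawn afresh from a law depending only on $s$ and $M_{s-1}$.
- For every value of $M_{s-1}$ and every $y$,

$$\mathbb E\big[e^{\langle y,U_s\rangle}\mid M_{s-1}\big]\le e^{\alpha+\gamma\|y\|^2}.\tag{11}$$

Let $\mathbb P_0$ be the law of a block when every active conversion probability is replaced by $1/2$. Under $\mathbb P_0$, the $\tilde D_s$ are i.i.d. and independent of all other sources of randomness. The true law has density

$$\Lambda=\prod_{s\le m}\big(1+\Delta\chi_s\langle U_s,z\rangle\big)$$

with respect to $\mathbb P_0$, where $\chi_s=2$ if $\tilde D_s\le m$ and $\chi_s=-\tau_m/(1-\tau_m/2)$ otherwise. We have $|\chi_s|\le2$, $\mathbb E_0\chi_s=0$ and $\mathbb E_0\chi_s^2\le4\tau_m$. By (10), $\Lambda$ and all its partial products lie within $1/20$ of one.

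Write $\bar\pi$ for the mean of a law $\pi$ on $\{\pm1\}^n$. Call $\pi$ *regular* if $\mathbb E_\pi e^{\langle y,z-\bar\pi\rangle}\le e^{\|y\|^2}$ for all $y$. A regular law has covariance at most $2I$. In a blind block, $z$ is independent of $v_s$ under $\mathbb P_0$. So if $z\sim\pi$ with $\pi$ regular,

$$\mathbb E\langle v_s,z-\bar\pi\rangle=\mathbb E_0\big[(\Lambda-1)\langle v_s,z-\bar\pi\rangle\big]\le\frac{\sqrt{8n}}{20}\le0.15\sqrt n.\tag{12}$$

### A.2 Information in one block

**Lemma 2.** In a blind block where $z$ has a regular law, $I(z;O)\le Cm\Delta^2b$.

*Proof. Step 1: linearization.* Let $\Lambda_s$ be the product of the first $s$ factors of $\Lambda$. Then

$$\Lambda=1+\Delta\Big\langle\sum_s\chi_sU_s,z\Big\rangle+r,\qquad r=\Delta\sum_s(\Lambda_{s-1}-1)\chi_s\langle U_s,z\rangle.$$

Under $\mathbb P_0$, $\chi_s$ is centered and independent of $z,U_1,\dots,U_s,\chi_1,\dots,\chi_{s-1}$. Orthogonality gives first $\mathbb E_0(\Lambda_s-1)^2\le Cm\tau_m\Delta^2n^2$, and then, by (10),

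$$\mathbb E_0r^2\le C(m\tau_m\Delta^2n^2)^2\le Cm\Delta^2b.$$

Given $z$, the output has density $\mathbb E_0[\Lambda\mid O,z]\ge1/2$ with respect to its law under $\mathbb P_0$. Put $g=\mathbb E_0[\sum_s\chi_sU_s\mid O]$. Bounding relative entropy by the $\chi^2$ divergence,

$$I(z;O)\le2\,\mathbb E_0\operatorname{Var}_z\big(\mathbb E_0[\Lambda\mid O,z]\big)\le8\Delta^2\,\mathbb E_0\|g\|^2+4\,\mathbb E_0r^2.$$

It remains to prove $\mathbb E_0\|g\|^2\le Cmb$. The rest of the proof takes place under $\mathbb P_0$.

*Step 2: what the memory retains.* For $s\le m$ and $s\le t\le2m$, let

$$e_{s,t}=\mathbb E_0\big\|\mathbb E_0[U_s\mid M_t,\tilde D]\big\|^2\le16n.$$

Given $(M_t,\tilde D)$, the next memory state is produced by fresh randomness. Hence $e_{s,t}$ is nonincreasing in $t$. We claim that for every $J\subseteq\{1,\dots,\min(t,m)\}$,

$$\sum_{s\in J}e_{s,t}\le4\gamma(S+\alpha|J|).\tag{13}$$

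Condition on $\tilde D$. For each memory state $M$, let $\phi_s(M)=\mathbb E_0[U_s\mid M_t=M,\tilde D]$ and

$$Q(M)=\sum_{s\in J}\Big(\frac{\langle\phi_s(M),U_s\rangle}{2\gamma}-\frac{\|\phi_s(M)\|^2}{4\gamma}\Big).$$

For fixed $M$, applying (11) round by round gives $\mathbb E_0[e^{Q(M)}\mid\tilde D]\le e^{\alpha|J|}$. Summing over the $2^S$ states and using Jensen's inequality gives $\mathbb E_0Q(M_t)\le S+\alpha|J|$. The left side equals $\sum_{s\in J}e_{s,t}/(4\gamma)$, which proves (13).

*Step 3: only the memory at arrival matters.* Let $\mathcal H_t$ be generated by the randomness used for lists, shifts and the learner's coins through round $t$, together with the conversions received by then and their arrival times. Decompose $\chi_s=\sum_{u=1}^m\chi_{s,u}$, where

$$\chi_{s,u}=\mathbb E_0[\chi_s\mid\mathcal H_{s+u}]-\mathbb E_0[\chi_s\mid\mathcal H_{s+u-1}].$$

This is a function of $\tilde D_s$ alone. It vanishes if $\tilde D_s<u$. Otherwise, given $\mathcal H_{s+u-1}$, it takes two values at distance at most 4, one of which has probability $(p_u/2)/(1-\tau_{u-1}/2)\le p_u$. So its conditional variance is at most $16p_u$. Terms with $p_u=0$ vanish and are omitted below.

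Let $h_{s,u}=\mathbb E_0[\chi_{s,u}\,g\mid\mathcal H_{s+u-1}]$. The random vectors $\chi_{s,u}h_{s,u}$ are orthogonal in $L^2$. For different values of $s+u$, this is the martingale property. For equal values, it holds because the $\tilde D_s$ remain independent given the past. Therefore

$$A:=\sum_{s,u}\frac{\mathbb E_0\|h_{s,u}\|^2}{16p_u}=\mathbb E_0\Big\langle g,\sum_{s,u}\frac{\chi_{s,u}h_{s,u}}{16p_u}\Big\rangle\le\sqrt{A\,\mathbb E_0\|g\|^2},$$

and so $A\le\mathbb E_0\|g\|^2$.

The product $\chi_{s,u}g$ is a function of $O$. The law of $O$ given $\mathcal H_t$ depends only on $M_t$ and the conversions received so far. Hence $h_{s,u}$ is a function of $(M_{s+u-1},\tilde D)$. Since $U_s$ is $\mathcal H_{s+u-1}$-measurable,

$$\mathbb E_0\|g\|^2=\sum_{s,u}\mathbb E_0\langle h_{s,u},U_s\rangle\le\sum_{s,u}\sqrt{e_{s,s+u-1}\,\mathbb E_0\|h_{s,u}\|^2}\le\Big(16A\sum_{s,u}p_ue_{s,s+u-1}\Big)^{1/2}.$$

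With $f(u)=\frac1m\sum_{s\le m}e_{s,s+u-1}$, we conclude that $\mathbb E_0\|g\|^2\le16m\sum_{u\le m}p_uf(u)$.

*Step 4: the best allocation of memory.* The function $f$ is nonincreasing. For each $t<2m$, apply (13) to the active rounds $s$ with $t-w<s\le t$. Summing over $t$ gives

$$\sum_{u\le w}f(u)\le8\gamma(S+\alpha w)\qquad\text{for all }w\le m.$$

Thus $f_+=\max\{f-8\gamma\alpha,0\}$ is nonincreasing, is at most $16n$, and has sum at most $8\gamma S$. Set $f_+(m+1)=0$. Summation by parts and (4) give

$$\sum_up_uf_+(u)=\sum_u\tau_u\big(f_+(u)-f_+(u+1)\big)\le\rho\Big(f_+(1)+\frac dS\sum_uf_+(u)\Big)\le24\gamma d\rho.$$

Hence $\sum_up_uf(u)\le8\gamma\alpha\tau_m+24\gamma d\rho\le24b$. ∎

### A.3 Keeping the posterior regular

The posterior after a block need not be regular. We restore regularity by revealing extra information about $z$. Its cost is controlled by the potential

$$\Psi(\pi)=\mathrm{KL}(\pi\,\|\,\mathrm{Unif})-\tfrac14\|\bar\pi\|^2.$$

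The uniform law is 1-subgaussian, so $\mathrm{KL}(\pi\,\|\,\mathrm{Unif})\ge\frac12\|\bar\pi\|^2$ and $\Psi(\pi)\ge\frac14\|\bar\pi\|^2$. For every mixture $\pi=\sum_iw_i\pi_i$,

$$\sum_iw_i\Psi(\pi_i)-\Psi(\pi)=\sum_iw_i\Big(\mathrm{KL}(\pi_i\,\|\,\pi)-\tfrac14\|\bar\pi_i-\bar\pi\|^2\Big).\tag{14}$$

**Lemma 3.** Every law $\pi$ on $\{\pm1\}^n$ is a finite mixture $\sum_iw_i\pi_i$ of regular laws with $\sum_iw_i\Psi(\pi_i)\le\Psi(\pi)$.

*Proof.* Among finite mixtures equal to $\pi$, choose one minimizing $\sum_iw_i\Psi(\pi_i)$. The minimum exists because the convex hull of the graph of $\Psi$ is compact.

Let $\pi'$ be a component of positive weight, and let $\nu\ll\pi'$. For small $\eta>0$, we can write $\pi'=\eta\nu+(1-\eta)\nu_\eta$ with $\nu_\eta$ a probability law. By minimality, (14) is nonnegative for this splitting. The contribution of $\nu_\eta$ is $O(\eta^2)$. Dividing by $\eta$ and letting $\eta\to0$ gives $\mathrm{KL}(\nu\,\|\,\pi')\ge\frac14\|\bar\nu-\bar\pi'\|^2$. By the Gibbs variational formula,

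$$\log\mathbb E_{\pi'}e^{\langle y,z-\bar\pi'\rangle}=\sup_\nu\big\{\langle y,\bar\nu-\bar\pi'\rangle-\mathrm{KL}(\nu\,\|\,\pi')\big\}\le\|y\|^2.\qquad∎$$

Build a *transcript* as follows. Before each block, decompose the current posterior $\pi$ by Lemma 3. Draw an index $i$ with probability $w_i\pi_i(z)/\pi(z)$ and append it to the transcript. The posterior becomes the regular law $\pi_i$. After the block, append its output.

The first operation does not increase $\mathbb E\Psi$. By (14), the second increases it by at most $I(z;O\mid\text{transcript})$. Initially $\Psi=0$. So if these conditional informations sum to at most $n/400$, then the regular posterior $\pi$ at the start of every block satisfies

$$\mathbb E\|\bar\pi\|\le\sqrt n/10.\tag{15}$$

Choose $c_1$ small enough that the bounds of Lemma 2, summed over all blocks, total at most $n/800$.

### A.4 Proof of part (b)

Let $k'=\min\{n,\lfloor\log_2K\rfloor\}\ge k/2$. Split the coordinates into $k'$ parts, each of size at least $n/(2k')$. In each active round, draw $v$ uniformly from $\{\pm1\}^n$. The list consists of the $2^{k'}$ vectors obtained by changing the signs of any of its parts, and the shift is zero.

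Every entry is uniform on the cube, so the blocks are blind with $\alpha=k'$ and $\gamma=1$. Hence (15) holds. Here the transcript is used only in the analysis.

For any $y$, with superscripts denoting parts, $\max_i\langle v_{s,i},y\rangle=\sum_{j\le k'}|\langle v^j,y^j\rangle|$. Khintchine's inequality (Szarek, 1976) states that

$$\|y^j\|/\sqrt2\le\mathbb E|\langle v^j,y^j\rangle|\le\|y^j\|.$$

So, given the transcript, $\mathbb E\max_i\langle v_{s,i},z\rangle\ge\sqrt{nk'}/2$ and $\mathbb E\langle v_s,\bar\pi\rangle\le\sqrt{k'}\,\|\bar\pi\|$. By (12) and (15), each active round has expected regret at least $\Delta\sqrt{nk'}/4$. Therefore

$$\mathbb ER_T\ge\frac{T\Delta\sqrt{nk'}}{16}\ge c\,d\sqrt{\frac{kT}{k\tau_m+d\rho}}.$$

The action sets are independent of $z$ and of the learner. Some fixed sequence of sets and some $z$ therefore attain this bound, which proves (b).

### A.5 Proof of part (a)

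If $S>T$, then $\rho=\tau_m$ and the claim follows from (b) with $K=2^d$. Assume $S\le T$, and set $K=10^{15}T^7$ and $\delta=10^{-7}T^{-2}$.

The environment now maintains the transcript itself. Fix a block, and let $\pi$ be the regular posterior at its start. We first construct a blind block for comparison, and then modify it to obtain the actual environment.

**Centering the chosen action.** In the blind block, the list consists of $K$ independent samples from $\pi$, each minus $\bar\pi$. Fix a round $s$ and a state $M_{s-1}$. Let $F(\sigma)$ be the expected chosen entry $v_s$ when the shift is $\sigma$.

Put $\sigma^0=0$ and $\sigma^{i+1}=F(\sigma^i)$, and draw the shift uniformly from $\sigma^0,\dots,\sigma^{T-1}$. All these vectors have norm at most $2\sqrt n$. Telescoping gives

$$\big\|\mathbb E[U_s\mid M_{s-1}]\big\|=\|\sigma^T-\sigma^0\|/T\le2\sqrt n/T.$$

For a unit vector $y$, we have $|\langle y,v_s\rangle|\le\max_i|\langle y,v_{s,i}\rangle|$. By regularity, this maximum exceeds $x$ with probability at most $2Ke^{-x^2/4}$. So it has subgaussian norm at most $C\sqrt{\log K}$, and $\|F(\sigma)\|\le C\sqrt{\log K}$ for every $\sigma$. It follows that $\langle y,U_s\rangle$ has subgaussian norm at most $C\sqrt{\log K}$. Thus, for all $y$,

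$$\log\mathbb E\big[e^{\langle y,U_s\rangle}\mid M_{s-1}\big]\le\frac{2\sqrt n}T\|y\|+C\|y\|^2\log K\le\frac n{T^2}+C'\|y\|^2\log T.$$

The block is blind with $\alpha=n/T^2$ and $\gamma=C'\log T$. By (4), $\alpha\tau_m\le d\rho$, so $b\le Cd\rho\log T$.

**Planting the good action.** The actual environment uses the same rule for the shifts. In each active round, it also replaces one uniformly chosen list entry by $z-\bar\pi$. We claim that the laws of

$$\Xi=\big(z,\ (v_s,U_s)_{s\le m},\ O\big)$$

in the planted and blind blocks are within $\delta$ in total variation.

First compare the two blocks with conversion probabilities $1/2$. Consider the hybrids that are blind in an initial segment of rounds and planted afterwards. Two consecutive hybrids differ in a single round $s$. Before that round, $z\sim\pi$ is independent of everything that has happened.

Condition on this past, on $\tilde D$, and on the shift and the learner's coins in round $s$. Then $\Gamma=(v_s,M_s)$ is a function of the list, and it takes at most $2^{n+S}$ values. In a planted round, the list comes from i.i.d. samples $z_1,\dots,z_K$ of $\pi$, and $z=z_J$ for an independent uniform index $J$. Hence

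$$I(z;\Gamma)\le\frac1K\sum_{i=1}^KI(z_i;\Gamma)\le\frac{n+S}K.$$

In a blind round, $z$ and $\Gamma$ have the same marginals as above and are independent. By Pinsker's inequality, the two joint laws are within $\sqrt{(n+S)/K}$. After round $s$, both hybrids evolve from $(z,M_s,\tilde D)$ by the same rule.

Summing over $s$ bounds the distance by $m\sqrt{(n+S)/K}$. Restoring the true conversion probabilities multiplies both laws of $\Xi$ by the same function $\Lambda\le2$. The distance is therefore at most $2m\sqrt{(n+S)/K}\le\delta$, as claimed.

**Information.** Couple the planted output $O$ and the blind output $O'$ so that they share $z$ and differ with probability at most $\delta$. Conditioning on whether they differ, and writing $h$ for the binary entropy,

$$I(z;O)\le I(z;O')+I(z;O\mid O')\le I(z;O')+h(\delta)+\delta n.$$

Since $h(\delta)\le2\sqrt\delta$, the extra terms sum to at most $n/800$ over all blocks. Together with Lemma 2, this shows that (15) holds in the planted environment.

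**Regret.** Condition on the transcript. The planted entry gives

$$\mathbb E\max_i\langle v_{s,i},z\rangle\ge\mathbb E\langle z-\bar\pi,z\rangle=n-\|\bar\pi\|^2.$$

By (12), the total variation bound and $|\langle v_s,z\rangle|\le2n$,

$$\mathbb E\langle v_s,z\rangle\le2\sqrt n\,\|\bar\pi\|+0.15\sqrt n+4n\delta.$$

As $\|\bar\pi\|\le\sqrt n$, the conditional expected regret of an active round is at least $\Delta(0.8n-3\sqrt n\,\|\bar\pi\|)$. By (15), its expectation is at least $\Delta n/2$. Therefore

$$\mathbb ER_T\ge\frac{T\Delta n}8\ge c\,d\sqrt{\frac T{\rho\log T}}.$$

For each fixed $z$, the construction is an adaptive environment in the sense of Section 2. Some $z$ attains at least this average, which completes the proof. ∎
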